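\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\G}{\mathcal G}
\newcommand{\negl}{O(T^{-\infty})}

\title{\Large\bf The Sharp Group Size Condition for Functional-Coefficient Panel Quantile Regression under Cross-Sectional Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies post-grouping local linear estimation in functional-coefficient panel quantile regression with individual effects, for data that are $\alpha$-mixing over time and dependent across subjects. Yang, Chen, Li and Li (2023) obtain asymptotic normality for groups of size $N_j=o((Th)^{1/2}/(\log T)^{3/2})$, where $h$ is the bandwidth, and conjecture a relaxation which amounts to $N_j=o(Th/(\log T)^2)$. We prove that $N_j=o(Th)$ suffices when pairs of errors have bounded joint densities. The general condition is $M_j\lambda_j=o(Th)$. Here $M_j$ is the effective size of the group, and $\lambda_j$ measures how often the errors of two subjects are close to zero together. Weak and strong cross-sectional dependence are both covered, with no factor, spatial or conditional independence structure. The condition is sharp at every order of $\lambda_j$: when it fails, the limit can be a non-normal scale mixture which no recentring repairs. We also give confidence intervals that need no knowledge of the dependence.
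\end{abstract}

\section{Introduction}

Quantile regression, introduced by Koenker and Bassett (1978), is commonly applied to panel data with one intercept for each subject. As the objective function is not smooth, the effect of estimating these intercepts is hard to control, and the limit theory restricts the number of subjects $N$ relative to the number of periods $T$. In the linear model, Kato, Galvao and Montes-Rojas (2012) require $N^2(\log N)^3=o(T)$. Galvao, Gu and Volgushev (2020) weaken this to $N(\log T)^2=o(T)$, or $N(\log T)^4=o(T)$ under $\beta$-mixing. Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026) find a bias of order $1/T$, so that a centred limit generally needs $N=o(T)$. They remove the bias by the jackknife, and can treat $N=o(T^3)$ for serially independent data. Chiang and Wu (2026) also allow serial dependence when $N=O(T)$. For nonparametric models, Chen (2021) needs $N^2$ to be of smaller order than the local sample size unless the check function is smoothed.

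All these papers assume independent subjects, and independence is what makes the subject-specific remainder terms average out. Chiang, Galvao and Wei (2026) allow pervasive common shocks, given which the subjects are independent. The convergence rate then falls to $\sqrt T$, and $(\log N)^2=o(T)$ is enough. The difficult case arises when the subjects are dependent but the estimator still converges fast.

Yang, Chen, Li and Li (2023), hereafter YCLL, work in this case. They consider functional coefficients with a latent group structure, and restrict the cross-sectional dependence only through moments of the summed scores. Their Theorem 4.3 gives root-$(N_jTh)$ asymptotic normality for a group of size $N_j$ when
\begin{equation}\label{old}
N_j=o\big((Th)^{1/2}/(\log T)^{3/2}\big).
\end{equation}
In their Remark 4.4 they conjecture that, under further high-level conditions, (\ref{old}) can be relaxed in the manner of Galvao et al.\ (2020), and they identify cross-sectional dependence as the obstacle. To our knowledge the question has remained open.

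In this paper we find the exact condition for the same estimator. It is $N_j\lambda_j=o(Th)$, where the overlap index $\lambda_j$ depends only on bivariate distributions and ranges from $1$ to order $(Th)^{1/2}$. Bounded pairwise densities give $N_j=o(Th)$, which goes beyond the conjecture. With $h\asymp(N_jT)^{-1/5}$, the admissible group size rises from about $T^{4/11}$ to $o(T^{2/3})$. Under stronger dependence $N_j$ is replaced by an effective size $M_j$, so one theorem covers independence, common shocks and the cases between them. A counterexample shows that the condition cannot be weakened. The failure is random rather than a bias, so the bias-shifted normal limits known for independent subjects do not extend to this setting.

The proof draws on several known ideas. We profile out the intercepts and use convexity, as do Arellano et al.\ (2026) and Chiang and Wu (2026). We average remainders with leave-out estimators, in the spirit of Galvao et al.\ (2020) and of the second-moment bounds for stable algorithms (Bousquet and Elisseeff, 2002; Feldman and Vondr\'ak, 2018). To decouple these estimators under $\alpha$-mixing we borrow objective perturbation from Chaudhuri, Monteleoni and Sarwate (2011). To remove logarithms we combine the smoothing argument of Esseen (1966) with a recursion for characteristic functions of the type used by Tikhomirov (1980) and Heinrich (1982). The new outcome is a bound on the averaged remainder which needs no independence between subjects and loses no logarithm.

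Sections 2 and 3 describe the model and the estimator. Section 4 gives the assumptions and results, and Section 5 concludes. Appendices A and B contain the proofs.

\section{Model structure}

We observe $(Y_{it},X_{it},Z_t)$ for $i\le N$ and $t\le T$, with $X_{it}\in\mathbb R^d$ and $Z_t\in[0,1]$. Fix $\tau\in(0,1)$. The subjects fall into unknown groups $\G_1,\dots,\G_{R_0}$, and
\begin{equation}
Y_{it}=X_{it}^\top\gamma_j(Z_t)+\alpha_i+e_{it},\qquad \PP(e_{it}\le0\mid X_{it},Z_t)=\tau,\qquad i\in\G_j .
\end{equation}
The effects $\alpha_i$ are unrestricted constants, and $N_j=|\G_j|$. We fix a group $j$ and a point $z\in(0,1)$, and estimate $\gamma_j(z)$. Limits are taken as $T\to\infty$. The group and the law of the panel may change with $T$, whereas $\gamma_j$ and the density $f$ of $Z_t$ do not.

\section{Estimation methodology}

\subsection{Post-grouping local linear estimation}

Let $\widetilde\G_j$ be an estimate of $\G_j$. Write $\psi(x)=\tau-I(x\le0)$, $\rho_\tau(x)=x\psi(x)$ and $K_t=K((Z_t-z)/h)$, where $K$ is a kernel and $h$ is the bandwidth called $h_1$ in YCLL. Their estimator $\widetilde\gamma_j(z)$ is the $b_1$-component of any measurable minimiser of
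\begin{equation}\label{obj}
\sum_{i\in\widetilde\G_j}\sum_{t=1}^TK_t\,\rho_\tau\big(Y_{it}-X_{it}^\top b_1-a_{i1}-(Z_t-z)(X_{it}^\top b_2+a_{i2})\big).
\end{equation}

\subsection{Point-wise confidence intervals}

The intervals in Appendix C.3 of YCLL assume independent subjects. We use instead the device of Ibragimov and M\"uller (2010). Fix $q\ge2$ and a non-zero $l\in\mathbb R^d$. Minimise (\ref{obj}) separately on $q$ consecutive sub-periods of length $\lfloor T/q\rfloor$, keeping $h$ and $\widetilde\G_j$. Let $\bar\gamma$ and $\widehat s^{\,2}$ be the sample mean and variance (with divisor $q-1$) of the $q$ estimates of $l^\top\gamma_j(z)$. Intervals are obtained by inverting
\[
\mathsf t=\sqrt q\,\big(\bar\gamma-l^\top\gamma_j(z)\big)/\widehat s .
\]

\section{Main asymptotic theory}

\subsection{Technical assumptions}

Let $f_{ie}(\cdot\mid X_{it},Z_t)$ be the conditional density of $e_{it}$, and $\bar X_{it}=(1,X_{it}^\top)^\top$. Define
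\[
\Omega_i(z)=f(z)\,\E\big[f_{ie}(0\mid X_{it},Z_t)\bar X_{it}\bar X_{it}^\top\mid Z_t=z\big]
=\begin{pmatrix}\omega_i&\omega_im_i^\top\\ \omega_im_i&\Omega_i^\gamma\end{pmatrix},
\]
where $\omega_i$ is a scalar. Put $\Omega_i^\circ=\Omega_i^\gamma-\omega_im_im_i^\top$ and $\Omega(z;\G_j)=N_j^{-1}\sum_{i\in\G_j}\Omega_i^\circ$. Let $\mu_2=\int x^2K(x)dx$ and $\nu_0=\int K^2(x)dx$. The letters $c,C$ denote positive constants free of $T$ and of the subject and time indices.

\begin{assumption}
The process $\{((e_{it},X_{it})_{i\in\G_j},Z_t)\}_t$ is stationary and $\alpha$-mixing, with $\alpha(s)\le C\rho^s$ for a fixed $\rho<1$.
\end{assumption}

\begin{assumption}
(i) $f_{ie}(\cdot\mid X_{it},Z_t)$ and its derivative are bounded by $C$. (ii) $f$ is continuous and positive on $[0,1]$, and for $s\ne t$ the pair $(Z_t,Z_s)$ has a density bounded by $C$.
\end{assumption}

\begin{assumption}
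(i) $\Omega_i(\cdot)$ is $C$-Lipschitz with eigenvalues in $[c,C]$, and $\E[\|X_{it}\|^4\mid Z_t]\le C$. (ii) $\gamma_j$ is twice continuously differentiable.
\end{assumption}

\begin{assumption}
(i) $K$ is a continuous symmetric density supported on $[-1,1]$. (ii) $Th^5=O(1)$ and $Th\ge T^c$.
\end{assumption}

\begin{assumption}
There are a sequence $M_j\ge1$ and a matrix $\Lambda_j$ such that
\[
\Gamma_t=\frac{\sqrt{M_j}}{N_j}\sum_{i\in\G_j}\psi(e_{it})(X_{it}-m_i)
\]
satisfies $\E[\|\Gamma_t\|^4\mid Z_t=z']\le C$ and $\E[\Gamma_t\Gamma_t^\top\mid Z_t=z']\to\Lambda_j$, uniformly over $|z'-z|\le h$.
\end{assumption}

\begin{assumption}
For $s\ne t$, $e_{it}$ has a conditional density bounded by $C$ given $(X_{it},Z_t,Z_s)$, and $\E[\|X_{it}\|^4\mid Z_t,Z_s]\le C$.
\end{assumption}

\begin{assumption}
After relabelling, $\PP(\widetilde\G_j=\G_j)\to1$.
\end{assumption}

\begin{remark}
Assumptions 1--4 follow YCLL. We state Lipschitz continuity of $\Omega_i(\cdot)$, which underlies the $O(h_1)$ approximations in the proof of their Lemma A.3. Assumption 5 with $M_j=N_j$ is a conditional form of their Assumption 7(ii)--(iii). Pervasive common shocks correspond to $M_j=1$. Assumption 6 follows from Assumptions 2 and 3 if $(e_{it},X_{it})$ is independent of $Z_s$ given $Z_t$, and it serves only to remove logarithms (Proposition \ref{p1}). Assumption 7 is the conclusion of Corollary 4.1 of YCLL for their clustering procedure. That result places no restriction on cross-sectional dependence, and allows any polynomial growth of $N$ if the regressors have enough moments.
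\end{remark}

Let $w_{it}=1+\|X_{it}\|$ and $J_t(v)=N_j^{-1}\sum_{i\in\G_j}w_{it}I(|e_{it}|\le vw_{it})$. The \emph{overlap index} $\lambda_j$ is the smallest number, not less than one, such that almost surely
\begin{equation}\label{lam}
\E[J_t(v)^2\mid Z_t,Z_s]\le\lambda_jv^2\qquad\text{for all $s,t$ and all }v\ge(Th)^{-1/2}.
\end{equation}

\begin{remark}
Call an ordered pair $(i,k)$ \emph{regular} if, for all $s$, $(e_{it},e_{kt})$ has a conditional density bounded by $C$ given $(X_{it},X_{kt},Z_t,Z_s)$. This holds, for example, for Gaussian errors independent of the covariates, with variances bounded below and correlations bounded away from $\pm1$. Expand the square in (\ref{lam}) as an average over pairs. A regular pair contributes at most $Cv^2$. By the Cauchy--Schwarz inequality, any pair contributes at most $Cv\le C(Th)^{1/2}v^2$. Hence, if a fraction $\phi_j$ of the $N_j^2$ pairs is not regular,
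\begin{equation}\label{lamb}
\lambda_j\le C\big(1+\phi_j(Th)^{1/2}\big).
\end{equation}
In particular $\lambda_j=O((Th)^{1/2})$ always holds.
\end{remark}

\subsection{Asymptotic properties}

The first result is a convergence rate with no further restriction on the group size.

\begin{theorem}\label{t1}
Under Assumptions 1--7,
\[
\widetilde\gamma_j(z)-\gamma_j(z)=O_P\Big(h^2+\frac1{\sqrt{M_jTh}}+\frac{\sqrt{\lambda_j}}{Th}\Big).
\]
\end{theorem}

The main theorem gives a normal limit whenever the last term is dominated by the second.

\begin{theorem}\label{t2}
Let Assumptions 1--7 hold, $M_jTh^5=O(1)$ and
\begin{equation}\label{new}
M_j\lambda_j=o(Th).
\end{equation}
Then, with $B_j(z)=\frac12h^2\mu_2\gamma_j''(z)$,
\begin{equation}\label{clt}
\sqrt{M_jTh}\;\Omega(z;\G_j)\big[\widetilde\gamma_j(z)-\gamma_j(z)-B_j(z)\big]\xrightarrow{d}\mathsf N\big(0,\ \nu_0f(z)\Lambda_j\big).
\end{equation}
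\end{theorem}

Inserting (\ref{lamb}) into (\ref{new}) gives the following cases.

\begin{corollary}\label{c1}
Let Assumptions 1--7 hold and $M_jTh^5=O(1)$. Then (\ref{clt}) holds if either
\begin{enumerate}
\item[(i)] $M_j=o((Th)^{1/2})$; or
\item[(ii)] $M_j=O(N_j)$, $M_j=o(Th)$, and all but a fraction $O((Th)^{-1/2})$ of the pairs of distinct subjects are regular.
\end{enumerate}
\end{corollary}

\begin{prop}\label{p1}
Drop Assumption 6, and define $\lambda_j$ using only $s=t$ in (\ref{lam}). Then Theorems \ref{t1} and \ref{t2} hold with $\lambda_j$ replaced by $\lambda_j(\log T)^{3/2}+(\log T)^{18}$.
\end{prop}

\begin{remark}
Take $M_j=N_j$. Proposition \ref{p1} in the worst case $\lambda_j\asymp(Th)^{1/2}$ gives the range (\ref{old}). Corollary \ref{c1}(i) removes its logarithm, and Corollary \ref{c1}(ii) proves the conjecture of YCLL in the larger range $N_j=o(Th)$. Two details differ from their statement. The condition $M_jTh^5=O(1)$ is needed to discard a remainder $o_P(h^2)$, which also appears in their Lemma A.3. The factor $f(z)$ belongs in the variance because $\Lambda_j$ is conditional on $Z_t$.
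\end{remark}

We next show that (\ref{new}) cannot be weakened.

\begin{theorem}\label{t3}
Let $d=1$, $\tau=1/2$, let Assumption 4 hold, and let $N_j/(Th)^{1/2}\to c_*\in(0,\infty]$. There is a panel, independent over time, with a known group and $\gamma_j\equiv0$, which satisfies Assumptions 1--7 with $M_j=N_j$ and $\lambda_j=O(1+Th/N_j)$, and for which
\[
\sqrt{N_jTh}\;\widetilde\gamma_j(z)\xrightarrow{d}(\Sigma+\mathcal V)^{1/2}G .
\]
Here $\Sigma=\nu_0f(z)\Lambda_j/\Omega(z;\G_j)^2>0$, $G$ is standard normal, and $\mathcal V$ is a positive non-degenerate random variable with finite variance, independent of $G$.
\end{theorem}

\begin{remark}
Take any sequence $1\le\lambda\le(Th)^{1/2}$ and any $N_j$ for which $N_j\lambda/(Th)\not\to0$. Along a subsequence, Theorem \ref{t3} gives a panel with overlap index $O(\lambda)$ for which (\ref{clt}) fails. Thus (\ref{new}) is sharp at every order of the index, and so are both parts of Corollary \ref{c1}. Smoothing bias plays no role, as $\gamma_j\equiv0$. The limit has positive excess kurtosis, so no deterministic centring and scaling gives a non-degenerate normal limit. The panel also satisfies Assumption 7 of YCLL, so their conjecture does need an additional condition. The extra term is of the Bahadur--Kiefer type (Kiefer, 1967). Chiang and Wu (2026) give a different non-normal example, caused by serial dependence.
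\end{remark}

\begin{corollary}\label{c2}
Under the conditions of Theorem \ref{t2}, if $M_jTh^5\to0$ and $\Lambda_j$ is positive definite, then $\mathsf t$ converges in distribution to Student's law with $q-1$ degrees of freedom.
\end{corollary}

\section{Conclusion}

The post-grouping estimator is asymptotically normal when the effective group size times the overlap index is $o(Th)$, and normality can fail as soon as this condition does. Inference in this range needs no estimate of either quantity. The results are point-wise and concern a random index $Z_t$, so they do not cover $Z_t=t/T$. The sharpness statement is about this estimator and is not a minimax bound.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Arellano, M., A. Higgins and M. Weidner (2026). Quantile methods in large panels with fixed effects. arXiv:2610.38665.

Bousquet, O. and A. Elisseeff (2002). Stability and generalization. \emph{J. Mach. Learn. Res.} 2, 499--526.

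Chaudhuri, K., C. Monteleoni and A. D. Sarwate (2011). Differentially private empirical risk minimization. \emph{J. Mach. Learn. Res.} 12, 1069--1109.

Chen, L. (2021). Nonparametric quantile regressions for panel data models with large $T$. arXiv:1911.01824.

Chiang, H. D., A. F. Galvao and C.-M. Wei (2026). Panel quantile regression with common shocks. arXiv:2602.19201.

Chiang, H. D. and W. B. Wu (2026). Bias correction and inference for panel quantile regression. arXiv:2610.36443.

Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. \emph{Theory Probab. Appl.} 13, 691--696.

Esseen, C.-G. (1966). On the Kolmogorov--Rogozin inequality for the concentration function. \emph{Z. Wahrsch. Verw. Gebiete} 5, 210--216.

Feldman, V. and J. Vondr\'ak (2018). Generalization bounds for uniformly stable algorithms. \emph{Adv. Neural Inf. Process. Syst.} 31.

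Galvao, A. F., J. Gu and S. Volgushev (2020). On the unbiased asymptotic normality of quantile regression with fixed effects. \emph{J. Econometrics} 218, 178--215.

Heinrich, L. (1982). A method for the derivation of limit theorems for sums of $m$-dependent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 60, 501--515.

Hjort, N. L. and D. Pollard (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

Ibragimov, R. and U. K. M\"uller (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econom. Statist.} 28, 453--468.

Kato, K., A. F. Galvao and G. V. Montes-Rojas (2012). Asymptotics for panel quantile regression models with individual effects. \emph{J. Econometrics} 170, 76--91.

Kiefer, J. (1967). On Bahadur's representation of sample quantiles. \emph{Ann. Math. Statist.} 38, 1323--1342.

Koenker, R. and G. Bassett (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.

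Liebscher, E. (1996). Strong convergence of sums of $\alpha$-mixing random variables with applications to density estimation. \emph{Stochastic Process. Appl.} 65, 69--80.

Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory Probab. Appl.} 25, 790--809.

Volkonskii, V. A. and Yu. A. Rozanov (1959). Some limit theorems for random functions I. \emph{Theory Probab. Appl.} 4, 178--197.

Yang, X., J. Chen, D. Li and R. Li (2023). Functional-coefficient quantile regression for panel data with latent group structure. \emph{J. Bus. Econom. Statist.} Numbering follows arXiv:2303.13218.

\endgroup

\appendix
\section{Proofs of the main asymptotic theorems}

By Assumption 7 we may take the group as known. We drop $j$, so that $N$ is now the group size, and put $n=Th$ and $\ell=\lceil(\log T)^{3/2}\rceil$. The symbol $\negl$ denotes a quantity that is $O(T^{-a})$ for every $a$, uniformly in all indices and arguments. Thus $\alpha(\ell)$ and $e^{-c\ell}$ are $\negl$. Also $\ell^kh\to0$ and $\ell^k/n\to0$ for every $k$. Assumptions 1--5 are in force throughout. We set $\chi=1$ when Assumption 6 is imposed and $\chi=\ell$ when it is dropped.

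Let $I_t=I(|Z_t-z|\le h)$, $V_t=(1,(Z_t-z)/h)^\top$, $D_{it}=V_t\otimes(X_{it}-m_i)$ and
\[
\delta_{it}=X_{it}^\top\big[\gamma(Z_t)-\gamma(z)-\gamma'(z)(Z_t-z)\big].
\]
Reparametrise (\ref{obj}) by $\vartheta=(\vartheta_1,\vartheta_2)=(b_1-\gamma(z),\,h(b_2-\gamma'(z)))$ and $u_i=(a_{i1}-\alpha_i+m_i^\top\vartheta_1,\,ha_{i2}+m_i^\top\vartheta_2)$. The residual becomes $\varepsilon_{it}-V_t^\top u_i$, where $\varepsilon_{it}=e_{it}+\delta_{it}-D_{it}^\top\vartheta$. The estimator $\widetilde\vartheta$ minimises the convex function
\[
\mathcal Q(\vartheta)=\frac1{Nn}\sum_i\min_u\sum_tK_t\rho_\tau(\varepsilon_{it}-V_t^\top u).
\]
For given $\vartheta$, let $\widehat u_i$ attain the inner minimum and put $\widehat\varepsilon_{it}=\varepsilon_{it}-V_t^\top\widehat u_i$. There are $\widehat\psi_{it}\in[\tau-1,\tau]$, equal to $\psi(\widehat\varepsilon_{it})$ when $\widehat\varepsilon_{it}\ne0$, with
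\begin{equation}\label{foc}
\sum_tK_tV_t\widehat\psi_{it}=0 .
\end{equation}
Hence $-g(\vartheta)$ is a subgradient of $\mathcal Q$, where $g(\vartheta)=(Nn)^{-1}\sum_{i,t}K_tD_{it}\widehat\psi_{it}$. Define
\[
\zeta_{it}(u)=K_tD_{it}\big[\psi(\varepsilon_{it}-V_t^\top u)-\psi(e_{it})\big],\qquad\bar\zeta_i(u)=\E\zeta_{it}(u).
\]
Then
\begin{equation}\label{dec}
g(\vartheta)=W+\frac1{Nh}\sum_i\bar\zeta_i(\widehat u_i)+\frac Rn ,
\end{equation}
where
\[
W=\frac1{Nn}\sum_{i,t}K_tD_{it}\psi(e_{it}),\qquad
R=\frac1N\sum_{i,t}\big\{K_tD_{it}[\widehat\psi_{it}-\psi(e_{it})]-\bar\zeta_i(\widehat u_i)\big\}.
\]
Let $H_i=\operatorname{diag}(1,\mu_2)\otimes\Omega_i^\circ$ and $H=N^{-1}\sum_iH_i$. By Assumption 3, the eigenvalues of $H$ lie in $[c,C]$ and $\|m_i\|\le C$.

The next four lemmas are proved in Appendix B. In Lemmas \ref{A2} and \ref{A3}, $\vartheta$ is deterministic and $\|\vartheta\|=O(n^{-1/2})$.

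\begin{lemma}\label{A1}
Let $a_T>0$ and $g_T=O_P(a_T)$. If $g(a_Tx)=g_T-a_THx+o_P(a_T)$ for each fixed $x$, then $\widetilde\vartheta=H^{-1}g_T+o_P(a_T)$.
\end{lemma}

\begin{lemma}\label{A2}
For all $y>0$, $\PP(\sqrt n\|\widehat u_i\|>y)\le Ce^{-cy^2}+\negl$.
\end{lemma}

\begin{lemma}\label{A3}
$\E\|R\|\le C\sqrt\lambda$ under Assumption 6. In the setting of Proposition \ref{p1}, $\E\|R\|\le C(\sqrt{\ell\lambda}+\ell^6)$.
\end{lemma}

\begin{lemma}\label{A4}
$W=O_P((Mn)^{-1/2})$, and the first $d$ coordinates of $\sqrt{Mn}\,W$ converge in distribution to $\mathsf N(0,\nu_0f(z)\Lambda)$. The corresponding vectors for the $q$ sub-periods are asymptotically independent.
\end{lemma}

\begin{proof}[Proof of Theorems \ref{t1} and \ref{t2} and Proposition \ref{p1}]
Let $a_T$ satisfy
\[
a_T=O(n^{-1/2}),\qquad h^2+(Mn)^{-1/2}=O(a_T),\qquad\sqrt\lambda/n=o(a_T),
\]
and take $\vartheta=a_Tx$. Expanding the conditional distribution function of $e_{it}$ gives
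\[
\bar\zeta_i(u)=-\E\big[K_tf_{ie}(0\mid X_{it},Z_t)D_{it}(V_t^\top u+D_{it}^\top\vartheta-\delta_{it})\big]+O\big(h(\|u\|^2+n^{-1})\big).
\]
Put $\vartheta^B=(B(z),0)$. By the definition of $m_i$, Assumption 3 and the symmetry of $K$, the expectations of the terms in $V_t^\top u$, $D_{it}^\top\vartheta$ and $\delta_{it}$, divided by $h$, are respectively
\[
O(h\|u\|),\qquad H_i\vartheta+O(h\|\vartheta\|),\qquad H_i\vartheta^B+o(h^2).
\]
As also $\|\bar\zeta_i(u)\|\le Ch$, we have uniformly in $i$ and $u$
\[
\|h^{-1}\bar\zeta_i(u)-H_i(\vartheta^B-\vartheta)\|\le C\min\{1,\,h\|u\|+\|u\|^2\}+o(a_T).
\]
By Lemma \ref{A2}, at $u=\widehat u_i$ the minimum has expectation $O(hn^{-1/2}+n^{-1})$. This is $o(a_T)$, since $h^2=O(a_T)$ and $n^{-1}=o(a_T)$. Now (\ref{dec}) and Lemma \ref{A3} give $g(\vartheta)=W+H(\vartheta^B-\vartheta)+o_P(a_T)$. By Lemmas \ref{A1} and \ref{A4},
\begin{equation}\label{bah}
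\widetilde\vartheta=\vartheta^B+H^{-1}W+o_P(a_T).
\end{equation}
For Theorem \ref{t2}, take $a_T=(Mn)^{-1/2}$ and use Lemma \ref{A4}. For Theorem \ref{t1}, take $a_T=h^2+(Mn)^{-1/2}+k_T\sqrt\lambda/n$ with $k_T\to\infty$ arbitrarily slowly. This is admissible because $\lambda=O(\sqrt n)$. Proposition \ref{p1} follows in the same way from the second bound in Lemma \ref{A3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Put $\varsigma=\min(1,\sqrt{c_*}/4)$ and $N_*=\lfloor\varsigma N^{1/2}n^{1/4}\rfloor$. Then
\[
\phi:=N_*/N\to\phi_*\le1/4,\qquad\phi\,n^{-3/4}\sqrt{Nn}\to\varsigma .
\]
Let $Z_t$ be uniform, let $X_t$ and $X_{it}$ be random signs, and let $\xi_t,\xi_t',e_{it}$ be standard normal, all independent. The group contains $N-2N_*$ \emph{ordinary} subjects with data $(X_{it},e_{it})$. It also contains $N_*$ copies of each of two subjects A and B, with regressor $X_t$ and errors
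\[
e_{At}=\xi_t,\qquad e_{Bt}=-\operatorname{sgn}(\xi_t)|\xi_t'| .
\]
Let $\varphi_0=(2\pi)^{-1/2}$. Then $m_i=0$ and $H=\varphi_0\operatorname{diag}(1,\mu_2)$. The scores of A and B cancel, so Assumption 5 holds with $M=N$ and $\Lambda=(1-2\phi_*)/4$. The other assumptions are immediate. Absolute errors of distinct subjects are independent unless the subjects are copies of one another. Therefore $\lambda\le C(1+(N^{-1}+\phi^2)\sqrt n)=O(1+n/N)$.

Fix $x$ and let $\vartheta=x/\sqrt{Nn}=O(n^{-3/4})$. Select $(\widehat u_i,\widehat\psi_{it})$ by one fixed measurable rule from the pairs $(\varepsilon_{it},Z_t)$ with $I_t=1$. Put
\[
g_i(\vartheta)=\frac1n\sum_tK_tD_{it}\widehat\psi_{it},\qquad W_i(\vartheta)=\frac1n\sum_tK_tD_{it}\psi(\varepsilon_{it}),\qquad R_i=g_i-W_i .
\]

\emph{Step 1: ordinary subjects.} Given the errors and $Z=(Z_t)$, $R_i(0)$ is a weighted sum of independent signs, so it has mean zero. By Lemma \ref{A2},
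\[
\E\|R_i(0)\|^4\le Cn^{-4}\,\E\Big[\sum_tI_tI(|e_{it}|\le n^{-1/2}\log T)\Big]^2+\negl=o(n^{-2}).
\]
Thus $\epsilon_T:=\E[\|R_i(0)\|^4\mid Z]^{1/4}=o_P(n^{-1/2})$.

Given the regressors and $Z$, let $\mathcal L$ be the likelihood ratio of $(\varepsilon_{it}:I_t=1)$ against $(e_{it}:I_t=1)$. Its variance is $\exp\{\sum_tI_t(V_t^\top\vartheta)^2\}-1$. This is at most $C/N$ on the event $\sum_tI_t\le3n$, whose probability tends to one. On that event the Cauchy--Schwarz inequality gives
\begin{align*}
\|\E[R_i(\vartheta)\mid Z]\|&=\|\E[R_i(0)(\mathcal L-1)\mid Z]\|\le C\epsilon_T/\sqrt N,\\
\E[\|R_i(\vartheta)\|^2\mid Z]&=\E[\|R_i(0)\|^2\mathcal L\mid Z]\le C\epsilon_T^2 .
\end{align*}
Ordinary subjects are independent given $Z$. Summing over them, $N^{-1}\sum R_i(\vartheta)=o_P((Nn)^{-1/2})$. Moreover $N^{-1}\sum[W_i(\vartheta)-W_i(0)]$ has mean $-(1-2\phi)H\vartheta+O(\|\vartheta\|^2)$ and variance $O(n^{-1}(\|\vartheta\|/N+\|\vartheta\|^2))=o((Nn)^{-1})$.

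\emph{Step 2: subjects A and B.} For either subject and $p=(u,\vartheta')\in\mathbb R^4$, write $\psi_t(p)=\psi(e_t-V_t^\top u-X_tV_t^\top\vartheta')$. Let $y_t$ be a function of $(X_t,Z_t)$ with $|y_t|\le CI_t$, and let $\delta\ge1/n$. Uniformly over $p,p'$ in the unit ball with $\|p-p'\|\le\delta$, the sums
\begin{equation}\label{ep}
\sum_ty_t[\psi_t(p)-\psi_t(p')]\quad\text{and}\quad\sum_ty_t|\psi_t(p)-\psi_t(p')|
\end{equation}
differ from their means by $O_P(\sqrt{n\delta}\log T)$. Indeed, Bernstein's inequality gives this on a grid of mesh $1/n$. It also shows that, uniformly on the grid, only $O_P(\log T)$ periods with $I_t=1$ have a residual within $C/n$ of zero, which bounds the discretisation error.

Almost surely at most two residuals $\widehat\varepsilon_t$ vanish, so $\widehat\psi_t$ may be replaced by $\psi_t(\widehat u,\vartheta)$. The means of $K_tV_t\psi_t(p)$ and $K_tV_tX_t\psi_t(p)$ are $-hHu$ and $-hH\vartheta'$, up to $O(h\|p\|^2)$. From (\ref{foc}), Lemma \ref{A2} and (\ref{ep}) with $\delta=n^{-1/2}\log T$,
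\begin{equation}\label{ulin}
H\widehat u=\frac1n\sum_tK_tV_t\psi(e_t)+O_P\big(n^{-3/4}(\log T)^{3/2}\big),
\end{equation}
both at $\vartheta$ and at $0$. We can therefore apply (\ref{ep}) again with $\delta=n^{-2/3}$. This gives $g_i(\vartheta)-g_i(0)=-H\vartheta+o_P(n^{-3/4})$ for $i=\mathrm A,\mathrm B$.

\emph{Step 3: the limit.} Steps 1 and 2 give $g(\vartheta)=g(0)-H\vartheta+o_P((Nn)^{-1/2})$. Put $\Delta_{it}=\widehat\psi_{it}-\psi(e_{it})$ at $\vartheta=0$. Since $W_A(0)+W_B(0)=0$,
\[
\sqrt{Nn}\,g(0)=\sqrt{\frac nN}\sum_{i\text{ ordinary}}W_i(0)+\frac{\varsigma+o(1)}{n^{1/4}}\sum_tK_tV_tX_t(\Delta_{At}+\Delta_{Bt})+o_P(1).
\]
By (\ref{ulin}), $\sqrt n(\widehat u_A,\widehat u_B)$ converges in distribution to $(U,-U)$, where $U$ is a non-degenerate centred normal vector. As $|\xi_t|$ and $|\xi'_t|$ are independent, $\sum_tI_t|\Delta_{At}\Delta_{Bt}|=O_P(\log^2T)$. By (\ref{ep}),
\[
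\frac1{\sqrt n}\sum_tK_t^2(\Delta_{At}+\Delta_{Bt})^2\xrightarrow{d}\mathcal V_0:=2\varphi_0\int K^2(v)\,|U_1+U_2v|\,dv .
\]
Condition on $(Z_t,\xi_t,\xi_t')_{t\le T}$. The two terms of $\sqrt{Nn}\,g(0)$ are then independent weighted sums of signs, with uniformly vanishing weights and $O_P(1)$ variances. The first coordinate of the first term has conditional variance tending to $\nu_0\Lambda$. Taking conditional characteristic functions, the first coordinate of $\sqrt{Nn}\,g(0)$ converges to $(\nu_0\Lambda+\varsigma^2\mathcal V_0)^{1/2}G$. Lemma \ref{A1} gives the theorem with $\mathcal V=\varsigma^2\mathcal V_0/\varphi_0^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
Expansion (\ref{bah}) holds on each sub-period, and the bias is negligible. Along any subsequence on which $H$ converges, Lemma \ref{A4} shows that the $q$ normalised estimates converge to independent copies of a non-degenerate centred normal variable. The continuous mapping theorem completes the proof.
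\end{proof}

\section{Proofs of the technical lemmas}

We write $\|\cdot\|_p$ for the $L^p$ norm and use three standard inequalities.
\begin{enumerate}
\item[(M1)] (Volkonskii and Rozanov, 1959) If $F_1,\dots,F_k$ have modulus at most one and depend on successive time intervals at least $\ell$ apart, then $|\E\prod F_b-\prod\E F_b|\le16k\alpha(\ell)$.
\item[(M2)] (Davydov, 1968) If $F$ and $G$ depend on two time intervals at least $\ell$ apart, then $|\operatorname{Cov}(F,G)|\le C\alpha(\ell)^{1/4}\|F\|_2\|G\|_4$.
\item[(M3)] (Liebscher, 1996, Theorem 2.1) Let $y_t$ be a stationary centred function of the data at time $t$ with $|y_t|\le\bar y$, and let $\sigma^2=\max_{k\le\ell}\E(\sum_{t\le k}y_t)^2$. For $x>4\ell\bar y$,
\[
\PP\Big(\Big|\sum_{t\le T}y_t\Big|>x\Big)\le4\exp\Big(-\frac{x^2}{64T\sigma^2/\ell+\frac83x\ell\bar y}\Big)+\frac{4T}\ell\alpha(\ell).
\]
\end{enumerate}
By Assumption 2, $\E I_t\le Ch$ and $\E I_tI_s\le Ch^2$ for $s\ne t$. Where only one subject is involved we omit $i$, and write
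\[
S(u)=\sum_ts_t(u),\qquad s_t(u)=K_tV_t\psi(\varepsilon_t-V_t^\top u).
\]

\begin{proof}[Proof of Lemma \ref{A1}]
By convexity, $a_T^{-2}[\mathcal Q(a_Tx)-\mathcal Q(0)]$ lies between the left and right Riemann sums of $v\mapsto-x^\top g(a_Tvx)/a_T$ on any fixed partition of $[0,1]$. Refining the partition shows that it equals $\frac12x^\top Hx-x^\top g_T/a_T+o_P(1)$. The Basic Corollary of Hjort and Pollard (1993) states that the minimiser of a convex process with such a point-wise expansion, with fixed positive definite $H$ and a tight linear coefficient, is within $o_P(1)$ of the minimiser of the quadratic. Apply it along subsequences on which $H$ converges.
\end{proof}

\begin{proof}[Proof of Lemma \ref{A2}]
Let $y_0\le y\le\log T$, with $y_0$ a large constant, and put $v=y/\sqrt n$. At each of the four points $u=(\pm v,0),(0,\pm v)$,
\[
\E S(u)=-n\big[\omega\operatorname{diag}(1,\mu_2)u+O(hv+v^2+n^{-1/2})\big].
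\]
Apply (M3) with $\sigma^2\le C(\ell h+\ell^2h^2)\le C\ell h$. Outside an event of probability $Ce^{-cy^2}+\negl$, we have $\|S(u)+n\omega\operatorname{diag}(1,\mu_2)u\|\le n\omega\mu_2v/4$ at all four points.

Suppose then that the largest coordinate of $\widehat u$ has modulus $a\ge2v$. Take the point $u$ on the corresponding half-axis, so that $\|\widehat u-u\|\le\sqrt2a$. Convexity gives the contradiction
\[
0\le S(u)^\top(\widehat u-u)\le n\omega\mu_2v\big[-(a-v)+\sqrt2a/4\big]<0 .
\]
Hence $\|\widehat u\|\le3v$. Smaller $y$ are covered by enlarging $C$, and larger $y$ by $e^{-c\log^2T}=\negl$.
\end{proof}

The proof of Lemma \ref{A3} needs five further lemmas. The first three show that the residuals near the fitted line behave almost as they do near a fixed line.

Cut $\{1,\dots,T\}$ into consecutive blocks $\mathcal T_b$ of length $\ell$, the last possibly shorter. For $r\ge1$ let
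\[
\mathcal N_u(r)=\{t:\ I_t=1,\ |\varepsilon_t-V_t^\top u|\le r/n\}.
\]
Choose $x_0\in(0,1)$ with $K(x_0)>0$. Every unit vector $v$ has $\max_\pm|v_1\pm v_2x_0|\ge x_0$. So there are short intervals $\mathcal J_\pm$ around $\pm x_0$ and $c_0\in(0,1]$ with the following property. For each unit vector $v$, there are a sign $\sigma$ and an interval $\mathcal J\in\{\mathcal J_+,\mathcal J_-\}$ such that
\begin{equation}\label{int}
K(x)\ge c_0\quad\text{and}\quad\sigma(v_1+v_2x)\ge c_0\qquad\text{for }x\in\mathcal J .
\end{equation}
Let $\mathcal N_u(r;\mathcal J)$ consist of the $t\le T/2$ in $\mathcal N_u(r)$ with $(Z_t-z)/h\in\mathcal J$.

\begin{lemma}\label{B1}
(i) $\PP(w_t>y\text{ for some }t\in\mathcal N_u(r))\le Cry^{-4}$.

(ii) For each integer $k\ge1$, $\E|\mathcal N_u(r)|^k\le C_k(\chi r)^k$.

(iii) If $\|u\|\le n^{-1/4}$, $r\le\ell^3$ and $1\le k\le\ell^2$, then
\[
\PP(|\mathcal N_u(r;\mathcal J_\pm)|\le k)\le2ke^{-cr/(\chi k)}+\negl .
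\]
\end{lemma}

\begin{proof}
Given $(X_t,Z_t)$, period $t$ belongs to $\mathcal N_u(r)$ with probability at most $CI_tr/n$. A union bound and Markov's inequality give (i).

Let $Y_b=|\mathcal N_u(r)\cap\mathcal T_b|$. We claim that
\begin{equation}\label{blk}
\E Y_b^k\le C_k\chi^{k-1}\ell r/T .
\end{equation}
For $\chi=\ell$ this follows from $Y_b\le\ell$. Under Assumption 6, use
\[
Y_b^k\le\sum_{t\in\mathcal T_b}I(t\in\mathcal N_u(r))\Big[1+\ell^{k-1}\sum_{s\in\mathcal T_b\setminus\{t\}}I_s\Big],
\]
together with $\PP(t\in\mathcal N_u(r),I_s=1)\le Chr/T$ and $\ell^kh\to0$. Now expand the $k$th power of the sum of the $Y_b$ over blocks of one parity. Factorising over distinct blocks by (M1) and using (\ref{blk}) gives (ii).

In the range of (iii), the conditional density of $e_t$ on the relevant interval is at least $f_e(0\mid X_t,Z_t)-Cn^{-1/4}w_t$. By Assumption 3, each $t\le T/2$ lies in $\mathcal N_u(r;\mathcal J_\pm)$ with probability at least $cr/T$. By (\ref{blk}) with $k=2$ and the Cauchy--Schwarz inequality, a full block in the first half meets this set with probability at least $c\ell r/(\chi T)$. Divide the first half into $k+1$ stretches of nearly equal length. If the set has at most $k$ elements, it misses one stretch. Apply (M1) to the alternate blocks of each stretch, of which there are at least $cT/(k\ell)$.
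\end{proof}

Call an event \emph{one-sided} if it is determined by the periods $t\le2T/3$, or by the periods $t>T/3$.

\begin{lemma}\label{B2}
For every $u$, every one-sided event $\mathcal B$ and every $x\ge1$,
\[
\PP(\mathcal B,\ \|S(u)\|\le x)\le Cx^2n^{-1}\PP(\mathcal B)+\negl .
\]
\end{lemma}

\begin{proof}
Choose a constant $\theta_0>0$ with $\theta_0\|s_t\|\le1$. Take a non-negative function on $\mathbb R^2$ which is at least one on the unit disc, and whose Fourier transform is bounded and supported in $\|\theta\|\le\theta_0$. Fourier inversion bounds the probability by
\[
Cx^2\int_{\|\theta\|\le\theta_0/x}\big|\E\,I(\mathcal B)e^{\mathrm i\theta^\top S(u)}\big|\,d\theta .
\]
It is enough to bound the integrand by $2\PP(\mathcal B)e^{-cn\|\theta\|^2}+\negl$.

Reversing time if necessary, suppose that $\mathcal B$ is determined by $t\le2T/3$. For this proof only, cut the last $m\ell$ periods into $m=\lfloor T/(3\ell)\rfloor$ blocks. Let $1+Y_b$ be the product of $e^{\mathrm i\theta^\top s_t}$ over block $b$. Let $\Pi_k$ be $I(\mathcal B)$ times the same product over all periods up to the end of block $k$. Put $f_k=\E\Pi_k$, so that $|f_k|\le\PP(\mathcal B)$ and the integrand is $|f_m|$.

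Iterating $\Pi_k=(1+Y_k)\Pi_{k-1}$ gives, for a fixed integer $p$ and $k>p+1$,
\[
\Pi_k=\Pi_{k-1}+\sum_{j=1}^pY_k\cdots Y_{k-j+1}\Pi_{k-j-1}+Y_k\cdots Y_{k-p}\Pi_{k-p-1}.
\]
The last term vanishes unless each of $p+1$ blocks contains a period with $I_t=1$. By (M1) its expectation is $O((\ell h)^{p/2})+\negl$. Given $a$, this is $O(T^{-a})$ for $p$ large. In the $j$th term of the sum, block $k-j$ separates the two factors. Therefore
\begin{equation}\label{rec}
f_k=f_{k-1}+\sum_{j=1}^pc_jf_{k-j-1}+O(T^{-a}),\qquad c_j=\E[Y_1\cdots Y_j].
\end{equation}

Put $\beta=\ell h\|\theta\|$. Then $|c_1|\le C\beta$, and $|c_j|\le2^{j-2}\E|Y_1Y_2|\le C_p\beta^2$ for $j\ge2$. Since $|\psi|\ge\min(\tau,1-\tau)$, we have $\E(\theta^\top s_t)^2\ge ch\|\theta\|^2$. Keeping only the event that the block has exactly one period with $I_t=1$,
\[
-\operatorname{Re}c_1\ge\ell(ch-C\ell h^2)\|\theta\|^2 .
\]
Thus $|1+c_1|\le1-2\varrho$ with $\varrho=c\ell h\|\theta\|^2$, and $\beta^2=o(\varrho)$ uniformly in $\theta$.

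Use (\ref{rec}) at $k-1$ to replace $f_{k-2}$ by $f_{k-1}$ in the term $j=1$. For $k>p+2$ this gives
\[
|f_k|\le(1-2\varrho)|f_{k-1}|+o(\varrho)\max_{1\le j\le p+2}|f_{k-j}|+O(T^{-a}).
\]
By induction, $|f_k|\le2\PP(\mathcal B)(1-\varrho)^k+O(kT^{-a})$ for large $T$. Finally $m\varrho\ge cn\|\theta\|^2$, and $a$ is arbitrary.
\end{proof}

Let $\check u$ be a point of the grid $n^{-1}\mathbb Z^2$ nearest to $\widehat u$. Then $|V_t^\top(\widehat u-\check u)|\le1/n$ when $I_t=1$.

\begin{lemma}\label{B3}
Suppose that, for each grid point with $\|u\|\le2n^{-1/3}$, the event $\mathcal B_u$ is a union of two one-sided events and $\PP(\mathcal B_u)\le p$. Then for every $\epsilon\in(0,1)$,
\[
\PP(\|\widehat u\|\le n^{-1/3},\ \mathcal B_{\check u})\le C_\epsilon\chi^2p^{1-\epsilon}+\negl .
\]
\end{lemma}

\begin{proof}
We may assume $0<p\le1$. Put $y=p^{-\epsilon/4}$. By Lemma \ref{A2}, $\PP(\sqrt n\|\widehat u\|>y)\le C_\epsilon p+\negl$. Otherwise $\check u$ is one of at most $C\min(ny^2,T^2)$ grid points.

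If $I_t=1$ and $t\notin\mathcal N_{\check u}(1)$, then $\widehat\psi_t=\psi(\varepsilon_t-V_t^\top\check u)$. So (\ref{foc}) gives $\|S(\check u)\|\le C|\mathcal N_{\check u}(1)|$. For each of the grid points,
\begin{align*}
\PP(\check u=u,\ \mathcal B_u)\le{}&\PP(\mathcal B_u,\ \|S(u)\|\le C\chi y)\\
&+\sum_{j\ge0:\,2^j\le T}\PP\big(|\mathcal N_u(1)|>2^j\chi y,\ \|S(u)\|\le C2^{j+1}\chi y\big).
\end{align*}
If $|\mathcal N_u(1)|>x$, then one half of the sample contains more than $x/2$ of its elements, and for each half this is a one-sided event. Lemmas \ref{B2} and \ref{B1}(ii), with $k\ge4/\epsilon$, bound the display by
\[
C_\epsilon n^{-1}\chi^2y^2(p+y^{-k})+\negl\le C_\epsilon n^{-1}\chi^2y^2p+\negl .
\]
Sum over the grid points and note that $y^4p=p^{1-\epsilon}$.
\end{proof}

We now define the perturbed leave-out estimators. Let $\psi_*$ be a non-decreasing $C^1$ function, equal to $\psi$ outside $(-T^{-2},T^{-2})$, with $\psi_*'\le T^2$. For a set $A$ of one or two block indices, delete the blocks in $A$ and their immediate neighbours, and put
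\[
F_i^A(u)=u-\sum_{t\text{ retained}}K_tV_t\psi_*(\varepsilon_{it}-V_t^\top u).
\]
This is the gradient of a strongly convex $C^2$ function, hence a diffeomorphism of $\mathbb R^2$. Let the vectors $\eta_i^A$ be independent of one another and of the data, with a fixed $C^\infty$ density $p_\eta$ supported in the unit disc. Define $U_i^A$ by $F_i^A(U_i^A)=\eta_i^A$. Then $\|U_i^A\|\le CT$.

Call block $b$ \emph{crowded} if it and its neighbours together contain at least two periods with $I_t=1$. Let $r_i$ be the maximum of $n\|U_i^A-\widehat u_i\|$ over the sets $A$ with no crowded block, or zero if there is no such set. Define
\begin{gather*}
\mathcal E_i=\big\{\|\widehat u_i\|\le n^{-1/3},\ \max_An\|U_i^A-\widehat u_i\|\le\ell^3\big\},\\
L_{ib}(r)=\sum_{t\in\mathcal T_b}I_tw_{it}I(|\widehat\varepsilon_{it}|\le2r/n)+\ell r/T .
\end{gather*}
On $\mathcal E_i$ put
\[
L_i^\circ=\sum_bL_{ib}(r_i),\qquad L_i^*=\sum_bL_{ib}(\ell^3),\qquad L_i^\dagger=\sum_{b\text{ crowded}}L_{ib}(\ell^3),
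\]
and set all three to zero off $\mathcal E_i$.

\begin{lemma}\label{B4}
$\PP(\mathcal E_i^c)=\negl$ and $\|L_i^*\|_{5/2}\le C\ell^6$. Under Assumption 6, also $\|L_i^\circ\|_2\le C$ and $\|L_i^\dagger\|_2\le CT^{-c}$.
\end{lemma}

\begin{proof}
\emph{Step 1: a deterministic bound.} Suppose that $\|\widehat u\|\le1$ and $n\|U^A-\widehat u\|>r\ge8/c_0$. Let $k_A$ be the number of deleted periods with $I_t=1$, and let $v$ be the unit vector along $U^A-\widehat u$. By (\ref{foc}) and the definition of $U^A$,
\begin{equation}\label{mon}
\sum_{t=1}^TK_t(v^\top V_t)\big[\widehat\psi_t-\psi_*(\varepsilon_t-V_t^\top U^A)\big]\le v^\top(\eta^A-U^A)+Ck_A\le2+Ck_A .
\end{equation}
A summand can be negative only if $|V_t^\top(U^A-\widehat u)|\le T^{-2}$, and then $|v^\top V_t|\le1/T$. So the negative summands total at least $-C$.

Take $\sigma$ and $\mathcal J$ from (\ref{int}), and consider
\begin{equation}\label{set}
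\mathcal N_{u'}(c_0r/4;\mathcal J),\qquad u'=\check u+\big(\sigma c_0r/(2n),\,0\big).
\end{equation}
For $t$ in this set, $1\le n\sigma\widehat\varepsilon_t\le c_0r-1$ and $n\sigma(\varepsilon_t-V_t^\top U^A)\le-1$. Each such $t$ contributes at least $c_0^2$ to (\ref{mon}). Hence one of the four sets (\ref{set}), indexed by $(\sigma,\mathcal J)$, has at most $C_1(1+k_A)$ elements, where $C_1$ is a fixed integer.

Always $k_A\le6\ell$. Take $r=\ell^3$. Lemma \ref{B1}(iii), a union bound over the grid and Lemma \ref{A2} give $\PP(\mathcal E^c)=\negl$.

\emph{Step 2: $L^\circ$.} Let Assumption 6 hold and $r\ge8/c_0$. For a grid point $u$, let $\mathcal B_u$ be the event that at least one of the following occurs:
\begin{enumerate}
\item[(a)] $r\le\ell^3$ and one of the sets (\ref{set}), with $u$ in place of $\check u$, has at most $3C_1$ elements;
\item[(b)] one half of the sample contains more than $r^2$ elements of $\mathcal N_u(3r)$;
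\item[(c)] $w_t>r^8$ for some $t\in\mathcal N_u(3r)$.
\end{enumerate}
This is a union of two one-sided events, and $\PP(\mathcal B_u)\le Cr^{-31}$ by Lemma \ref{B1}. A set $A$ with no crowded block has $k_A\le2$. So on $\mathcal E\setminus\mathcal B_{\check u}$, Step 1 gives $r_i\le r$, and then $L^\circ\le2r^{10}+2r\le4r^{10}$. Lemma \ref{B3} with $\epsilon=1/31$ yields
\[
\PP(L^\circ>x)\le Cx^{-3}+\negl .
\]
Integrate this up to $x=T^3$, and use $\|L^\circ\|_4\le CT$ beyond that point. We obtain $\|L^\circ\|_{5/2}\le C$.

\emph{Step 3: $L^*$.} For $r\ge1$, let $\mathcal B_u$ now be the event that one half contains more than $r\ell^4$ elements of $\mathcal N_u(3\ell^3)$, or that some element has $w_t>\ell r^9$. Its probability is at most $Cr^{-31}$, with or without Assumption 6. Lemma \ref{B3} gives $\PP(L^*>4\ell^5r^{10})\le C\ell^2r^{-30}+\negl$. Integrating as before gives $\|L^*\|_{5/2}\le C\ell^6$.

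\emph{Step 4: $L^\dagger$.} The fraction of crowded blocks has mean at most $C\ell^2h^2$. So the terms $\ell^4/T$ contribute at most $C\ell^4h$ to $\|L^\dagger\|_2$. The remaining part is at most $L^*$. It vanishes unless some $t\in\mathcal N_{\check u}(3\ell^3)$ has another period $s$ with $I_s=1$ within distance $2\ell$. At a fixed $u$ this is a union of two one-sided events, of probability at most $C\ell^4h$ by Assumption 6. By Lemma \ref{B3} with $\epsilon=1/2$ and H\"older's inequality, this part has $L^2$ norm at most $C\ell^6(\ell^4h)^{1/20}$. Finally $h=O(T^{-1/5})$.
\end{proof}

A leave-out estimator uses both the past and the future of a block, and $\alpha$-mixing alone does not control such dependence. The perturbation overcomes this.

\begin{lemma}\label{B5}
Let $\mathbf U$ consist of one or two distinct $U_i^A$, each with $b\in A$. Let $F(\mathbf u)$ depend only on the data in block $b$. Let $G(\mathbf u)$ equal one, or depend only on the data in a block $b'$ with $|b-b'|\ge2$. If $\E F(\mathbf u)=0$, $\|F(\mathbf u)\|_2\le T$ and $\|G(\mathbf u)\|_4\le T$ for all $\mathbf u$, then $\E[F(\mathbf U)G(\mathbf U)]=\negl$.
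\end{lemma}

\begin{proof}
Given the data, the components of $\mathbf U$ are independent, and $U_i^A$ has density
\[
p_\eta(F_i^A(u))\det\nabla F_i^A(u),
\]
supported in $\|u\|\le CT$. Both $F_i^A(u)$ and its Jacobian are sums of a term depending on the periods before block $b-1$ and a term depending on the periods after block $b+1$. The entries of these Jacobian terms are $O(T^3)$. Write $p_\eta$ as an absolutely convergent Fourier integral and expand the determinant.

For each $\mathbf u$, the conditional density of $\mathbf U$ is then an integral of products $A^-A^+$ against a deterministic measure of total variation at most $T^C$. Here $|A^\pm|\le1$, and $A^-$ and $A^+$ depend on the earlier and later periods respectively. Suppose $G$ lies after block $b$; the other case is symmetric. By (M2),
\[
\E[A^-FGA^+]=\operatorname{Cov}(A^-F,GA^+)+\operatorname{Cov}(A^-,F)\,\E[GA^+]=O\big(T^2\alpha(\ell)^{1/4}\big).
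\]
Integrating over the measure and over $\mathbf u$ costs only a power of $T$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{A3}]
Write $R=N^{-1}\sum_{i,b}\widehat\Xi_{ib}$, where $\widehat\Xi_{ib}$ collects the terms with $t\in\mathcal T_b$. Put
\[
\Xi_{ib}(u)=\sum_{t\in\mathcal T_b}[\zeta_{it}(u)-\bar\zeta_i(u)],\qquad\Xi_{ib}^A=\Xi_{ib}(U_i^A).
\]
All these vectors have norm at most $C\sum_{t\in\mathcal T_b}w_{it}$. So the events $\mathcal E_i^c$ and $\mathcal E_k^c$ contribute $\negl$ to each expectation below, and no union bound over subjects is needed. Since $\bar\zeta_i$ is $Ch$-Lipschitz,
\begin{equation}\label{osc}
\|\widehat\Xi_{ib}-\Xi_{ib}^A\|\le CL_{ib}(r)\qquad\text{whenever }n\|U_i^A-\widehat u_i\|\le r .
\end{equation}
We first work under Assumption 6.

\emph{Step 1: leaving out one block.} By (\ref{osc}) and Lemma \ref{B4},
\[
\E\sum_b\|\widehat\Xi_{ib}-\Xi_{ib}^{\{b\}}\|\le C\,\E(L_i^\circ+L_i^\dagger)+\negl\le C .
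\]
It remains to bound the second moment of $\sum_bN^{-1}\sum_i\Xi_{ib}^{\{b\}}$, with $b$ restricted to one parity.

\emph{Step 2: distinct blocks.} Take any $i,k$, and $A=\{b,b'\}$ with $|b-b'|\ge2$. Then
\begin{align*}
\langle\Xi_{ib}^{\{b\}},\Xi_{kb'}^{\{b'\}}\rangle={}&\langle\Xi_{ib}^{\{b\}}-\Xi_{ib}^A,\ \Xi_{kb'}^{\{b'\}}-\Xi_{kb'}^A\rangle\\
&+\langle\Xi_{ib}^{\{b\}},\Xi_{kb'}^A\rangle+\langle\Xi_{ib}^A,\Xi_{kb'}^{\{b'\}}\rangle-\langle\Xi_{ib}^A,\Xi_{kb'}^A\rangle .
\end{align*}
In each of the last three terms, both estimators leave out $b$ or both leave out $b'$. Their expectations are $\negl$ by Lemma \ref{B5}. On $\mathcal E_i\cap\mathcal E_k$, by (\ref{osc}), the absolute values of the first term sum over $(b,b')$ to at most
\[
C\big(L_i^\circ L_k^\circ+L_i^\dagger L_k^*+L_i^*L_k^\dagger\big).
\]
By Lemma \ref{B4} this has bounded expectation. Averaging over $(i,k)$, the distinct blocks contribute $O(1)$, whatever the dependence between subjects.

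\emph{Step 3: equal blocks.} Let $c_{ik}(u,u')=\E\langle\Xi_{ib}(u),\Xi_{kb}(u')\rangle$. Lemma \ref{B5} with $G=1$ gives
\[
\E\langle\Xi_{ib}^{\{b\}},\Xi_{kb}^{\{b\}}\rangle=\E\,c_{ik}(U_i^{\{b\}},U_k^{\{b\}})+\negl .
\]
Let $v\ge n^{-1/2}$ and $\|u\|\le v$. Since $h^2+\|\vartheta\|=O(n^{-1/2})$, we have
\[
\|\zeta_{it}(u)\|\le CI_tw_{it}I(|e_{it}|\le Cvw_{it}),\qquad\|\bar\zeta_i(u)\|\le Chv .
\]
Let $\bar c_{ik}(v)$ be the supremum of $|c_{ik}|$ over $\|u\|,\|u'\|\le v$. By $2J_tJ_s\le J_t^2+J_s^2$ and (\ref{lam}),
\[
\frac1{N^2}\sum_{i,k}\bar c_{ik}(v)\le C\sum_{t,s\in\mathcal T_b}\E[I_tI_sJ_t(Cv)^2]+C(\ell hv)^2\le C\chi\ell h\lambda v^2 .
\]
Put $v_m=2^m/\sqrt n$ for $m\ge0$. Only $O(\log T)$ values are needed, as $\|U_i^{\{b\}}\|\le CT$. Lemmas \ref{A2} and \ref{B4} give $\PP(\|U_i^{\{b\}}\|>v_m/2)\le C16^{-m}+\negl$, uniformly in $i$. Split according to the first $v_m$ which bounds both estimators. This gives
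\[
\E\Big\|\frac1N\sum_i\Xi_{ib}^{\{b\}}\Big\|^2\le C\chi\ell h\lambda\sum_m16^{-m}v_m^2+\negl\le C\chi\lambda\ell/T .
\]
The sum over $b$ is $O(\chi\lambda)$. With $\chi=1$ and $\lambda\ge1$, the three steps give $\E\|R\|\le C\sqrt\lambda$.

Without Assumption 6, use $L_i^*$ in Step 1, $L_i^*L_k^*$ in Step 2 and $\chi=\ell$ in Step 3. This gives the second bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{A4}]
We have $\sqrt{Mn}\,W=n^{-1/2}\sum_tK_tV_t\otimes\Gamma_t$ and $\E[\Gamma_t\mid Z_t]=0$. Let $y_t$ be a fixed linear combination of the coordinates of $K_tV_t\otimes\Gamma_t$. By Assumption 5, $\E y_t^4\le Ch$ and $h^{-1}\E y_t^2$ has a limit $\sigma^2$. For $y_t=K_tl^\top\Gamma_t$ the limit is $\nu_0f(z)l^\top\Lambda l$. For $s\ne t$,
\[
|\E y_ty_s|\le(\E y_t^4)^{1/2}(\E I_tI_s)^{1/2}\le Ch^{3/2},
\]
and by (M2) this covariance is $\negl$ when $|t-s|\ge\ell$. So any sum of $k$ of the $y_t$ has variance $kh(\sigma^2+o(1))$.

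Alternate long blocks of length $\ell^2$ with gaps of length $\ell$. The gaps and the final incomplete block contribute $o_P(\sqrt n)$. By (M1), the joint characteristic function of the long-block sums factorises up to $\negl$. Their fourth moments, divided by $n^2$, sum to at most $C(T/\ell^2)\ell^8h/n^2=C\ell^6/n\to0$. Lyapunov's theorem gives the normal limit. Forming the blocks within each sub-period gives the joint statement.
\end{proof}

\end{document}
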